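# The Critical Exploration Level of a Markov Decision Process, and When Simulator Ensembles Find It

Claude

*Autonomous unpublished manuscript*

## Abstract

The exploration level of an online reinforcement learning algorithm is often tuned in a simulator fitted to offline data. Guo, Xu, Xu and Zhang (2026) showed that in two-armed Gaussian bandits this can turn logarithmic regret into polynomial regret, and that an ensemble of simulators reduces the risk. We develop the theory for every finite episodic MDP with Gaussian rewards and unknown transitions. We study randomized value iteration, and optimistic value iteration with an arbitrarily small expected number of random episodes. At exploration level $\theta$, their regret has a power-law tail of index exactly $\theta/\theta_c$, where $\theta_c$ solves a finite-dimensional variational problem over flows in the MDP. Expected regret is therefore $T^{1-\theta/\theta_c+o(1)}$ below $\theta_c$ and $O(\log T)$ above it. We then analyze selection with finitely many simulators and simulated runs. For the optimistic algorithm, in almost every MDP, tuning on the fitted simulator gives polynomial regret with limiting probability $1/2$. Tuning on $m$ bootstrap simulators lowers this to $1/(m+1)$. With only $(\log T)^b$ runs per simulator, both rules have limiting regret exponent $1/(b+1)$, and multiplying the selected level by $1+1/b$ removes this bias.

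## 1 Introduction

Most exploration methods have a scale parameter, such as the size of a bonus or the variance of injected noise. Values backed by worst-case theory are conservative, so the scale is commonly tuned in a simulator built from logged data. Whether this is safe depends on how little exploration the real environment tolerates, and on whether tuning stays above that amount.

Guo et al. (2026) study both questions for UCB and Thompson Sampling in two-armed Gaussian bandits. There the critical level is the reward variance. *Plug-In* selection, which uses one fitted simulator, converges to an estimate of that level and often falls below it. *Uncertainty-Aware* (UA) selection averages over an ensemble, and turns polynomial regret into logarithmic regret on an event of limiting probability $1/4$. Their analysis uses an infinite ensemble and exact expected regrets, and they leave MDPs open.

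The bandit lower bound rests on a single unlucky reward that hides the best arm. In an MDP, the cheapest way to hide an optimal policy may involve rewards and transitions at many states. The visit counts at those states are tied together by flow conservation, and the algorithm chooses them. An exact answer must identify both the misleading datasets and the probability that the algorithm collects one. We make three contributions.

1. **The critical level of every finite MDP.** Theorem 1 gives the regret tail index and the regret exponent of the MDP versions of UCB and Thompson Sampling. The main step is a steering lemma: to exponential order, these algorithms collect a prescribed dataset as easily as if its visit counts had been fixed in advance.
2. **The value of an ensemble.** Theorem 4 gives the limiting law of the selected level. An ensemble of $m$ members lowers the probability of polynomial regret from $1/2$ to $1/(m+1)$, at a vanishing cost in the logarithmic constant.
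3. **The cost of finite simulation.** With $(\log T)^b$ runs, tuning finds only the fraction $b/(b+1)$ of the critical level. No fixed ensemble size compensates for this, but an explicit inflation does.

The last two results are exact for the optimistic algorithm. For the randomized algorithm we prove the one-sided guarantees that give safety.

## 2 Problem setup

**Environment.** The states form finite layers $\mathcal S_1=\{s_1\},\dots,\mathcal S_H$, followed by a terminal state. Every state is reachable. Let $\mathcal E$ be the finite set of state–action pairs. In the MDP $M$, pair $e$ yields a reward $\mathcal N(r_e,\sigma_e^2)$ with $\sigma_e>0$ and, independently, a state of the next layer drawn from $P_e$.

A *policy* $\pi$ is deterministic and Markov. Its occupancy vector $d^\pi$ lists the probabilities of visiting each pair, and $\operatorname{supp}\pi=\{e:d^\pi(e)>0\}$. Let $p_0$ be the smallest positive entry of any $d^\pi$. Write $V^\pi=\langle d^\pi,r\rangle$ and $\Delta^\pi=V^*(s_1)-V^\pi$, where $V^*$ is the optimal value function. We assume that some policy is suboptimal, and let $\Delta_{\min},\Delta_{\max}$ be the extreme positive gaps. An algorithm that plays $\pi_t$ in episode $t$ has regret
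$$R_T=\sum_{t\le T}\Delta^{\pi_t},\qquad \operatorname{Reg}_T=\mathbb E R_T .$$

**Candidate algorithms.** Let $N_e(t)$, $\hat r_e(t)$ and $\hat P_e(t)$ be the count and the empirical estimates before episode $t$. The history is *complete* if every action has been tried at $s_1$ and at every visited state. If it is incomplete, the algorithm picks a policy that reaches an untried pair with positive probability under $\hat P$, as an infinite bonus would. Otherwise it uses value iteration to maximize the score
$$U_t^\pi=\sum_e\hat d_t^{\,\pi}(e)\Big(\hat r_e(t)+\xi_{t,e}\sqrt{\theta/N_e(t)}\Big),\tag{1}$$
where $\hat d_t^{\,\pi}$ is the occupancy vector under $\hat P(t)$. Ties follow any fixed rule.

- **TS($\theta$)** draws the $\xi_{t,e}$ independently from $\mathcal N(0,1)$. This is tabular randomized least-squares value iteration (Osband et al., 2016; Russo, 2019).
- **UCB($\theta$)** sets $\xi_{t,e}=\sqrt{2\log t}$. This is unclipped value iteration with a count bonus (Strehl and Littman, 2008; Azar et al., 2017). With probability $\varepsilon/t^2$, episode $t$ is instead *random* and uses a uniformly drawn policy.

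Here $\varepsilon\in(0,1)$ is arbitrary, so the expected total number of random episodes is below $2\varepsilon$. We indicate where $\varepsilon=0$ is allowed. For $H=1$ and $\varepsilon=0$, these are the algorithms of Guo et al.

**Offline data and simulators.** The data are $T_{\rm off}$ episodes from the true MDP $M^*$, collected by a fixed Markov behavior policy that gives every action positive probability. The simulator $\widehat M$ uses the empirical means, variances and transition frequencies. The ensemble members $\widehat M^{(1)},\dots,\widehat M^{(m)}$ are fitted in the same way to independent bootstrap resamples of the episodes.

**Selection rules.** The candidates form a finite grid from $\underline\theta>0$ to $\overline\theta$ with mesh $h=o(T_{\rm off}^{-1/2})$. UA selection runs each candidate independently $B_T$ times in each member and returns the $\hat\theta$ with the smallest average $R_T$. Plug-In selection does the same in $\widehat M$ alone. We assume
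$$\frac{\log B_T}{\log\log T}\to b\in(0,\infty],\qquad\text{and set}\quad \phi=\frac b{b+1}.$$
The case $b=\infty$, with $\phi=1$, also covers selection by exact expected regret.

### 2.1 Related work

The closest work on regret tails is by Fan and Glynn (2025). They find power-law tails for optimized and misspecified bandit algorithms, following upper bounds of Audibert et al. (2009). We adopt their use of a change of measure and their range of tail levels. In a bandit, our formula reduces to a divergence ratio of the kind they derive. For MDPs, Khodadadian and Moharrami (2025) prove upper tail bounds for bonuses that grow polynomially in time. Gap-dependent analyses such as Simchowitz and Jamieson (2019) use bonuses large enough to guarantee optimism. These MDP results do not locate the level at which logarithmic regret is lost.

Offline evaluation of online learners was formalized by Mandel et al. (2016). Praharaj et al. (2026) construct confidence intervals for the reward of a bandit algorithm from a fitted simulator. The two rules compared here are those of Guo et al. (2026).

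Our upper bound borrows the distinction between saturated and unsaturated actions from Agrawal and Goyal (2012). Lemma 11, which serves only as a tool, is an MDP counterpart of the bandit strong law in Fan and Glynn (2022). The number $1/(m+1)$ ultimately comes from the rank argument familiar from Monte Carlo tests.

## 3 Plug-In vs. UA selection in Markov decision processes

### 3.1 The critical exploration level

We first describe the datasets that an algorithm could hold, with counts measured in units of $\theta\log T$. A **design** is a triple $x=(n,q,Q)$ of counts $n_e\in[0,\infty]$, mean rewards $q_e\in\mathbb R$ and transition laws $Q_e\ll P_e$ that satisfies two conditions.

- *Flow:* $\sum_a n_{s,a}=\sum_e n_eQ_e(s)$ at every nonterminal $s\ne s_1$.
- *Completeness:* every action has positive count at $s_1$ and at each state with positive flow.

We use $0\cdot\infty=0/0=0$. Let $d_x^\pi$ be the occupancy vector under $Q$. It vanishes wherever $n$ does. Set $p=1$ for UCB and $p=2$ for TS, and define
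$$I^\pi(x)=\langle d^\pi_x,q\rangle+\sqrt2\,\big\|d^\pi_x/\sqrt n\big\|_p,$$
$$\operatorname{cost}(x)=\sum_e n_e\,\mathrm{kl}_e(x),\qquad \mathrm{kl}_e(x)=\frac{(q_e-r_e)^2}{2\sigma_e^2}+\mathrm{KL}(Q_e\|P_e).$$
A **trap** is a design of finite cost in which the index $I^\pi(x)$ is maximized by a policy $\pi$ with $\Delta^\pi>0$ and $n_e=\infty$ throughout $\operatorname{supp}\pi$. In a trap, a perfectly known suboptimal policy looks best even after every alternative receives its bonus. The **critical level** is defined by
$$\frac1{\theta_c(M)}=\inf\{\operatorname{cost}(x):x\text{ is a trap}\}.\tag{2}$$

**Theorem 1 (Phase transition in every MDP).** *For UCB($\theta$) or TS($\theta$) in any $M$, we have $0<\theta_c<\infty$, and the following hold as $T\to\infty$.*

1. *For all $\theta,\gamma>0$, uniformly over $(\log T)^{1+\gamma}\le y\le\Delta_{\min}T/2$,*
$$\frac{\log\mathbb P(R_T\ge y)}{\log y}\to-\frac{\theta}{\theta_c}.$$
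2. *If $\theta\le\theta_c$, then $\operatorname{Reg}_T=T^{1-\theta/\theta_c+o(1)}$.*
3. *If $\theta>\theta_c$, then $\operatorname{Reg}_T=O(\log T)$.*

*All upper bounds also hold for UCB with $\varepsilon=0$.*

The optimal policy need not be unique, and the transition graph is arbitrary. The next result makes (2) more concrete.

**Proposition 2 (Evaluating the critical level).**

1. *Let $\pi^*$ be optimal at every state, and let $\operatorname{sp}_e$ be the span of $V^*$ on the support of $P_e$. Then*
$$0<\theta_c^{\rm UCB}\le\theta_c^{\rm TS}\le\max_{e\in\operatorname{supp}\pi^*}\big(\sigma_e^2+\operatorname{sp}_e^2/4\big).$$
2. *Suppose every policy visits every state with positive probability, and optimal actions are unique. At a state $s$ with at least two actions, let $u_s$ be the second largest of the values $r_{s,a}+P_{s,a}V^*$. Let $X_s$ be the reward plus $V^*$ of the next state under the optimal action. For both algorithms,*
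$$\theta_c=\max_s\ \sup_{\lambda>0}\ \frac2{\lambda^2}\log\mathbb E\,e^{\lambda(u_s-X_s)}.\tag{3}$$
3. *If in addition distinct policies have distinct values, all of Theorem 1 holds for UCB with $\varepsilon=0$.*

In a two-armed bandit with gap $\Delta$, (3) equals $\sup_\lambda(\sigma^2-2\Delta/\lambda)=\sigma^2$, the threshold of Guo et al. With random transitions it depends on the gaps and on the lower tail of the next-state value.

The two algorithms need not share a threshold. Let $s_1$ offer two disjoint deterministic corridors of $H$ pairs, with variance $\sigma^2$ everywhere. A trap gives the better corridor a common count $n$ and understates its value by at least $\Delta+H^{1/p}\sqrt{2/n}$. The least cost of doing so is $(\Delta\sqrt n+\sqrt2H^{1/p})^2/(2H\sigma^2)$. Letting $n\downarrow0$ gives
$$\theta_c^{\rm UCB}=\sigma^2/H,\qquad\theta_c^{\rm TS}=\sigma^2 .$$

### 3.2 Ensemble size and simulation budget determine the risk of selection

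A simulation detects underexploration only when some run is trapped long enough to affect the average. Theorem 1(1) determines when this happens.

**Proposition 3 (The selected level).** *Fix simulators $M_1,\dots,M_m$, each with a unique optimal occupancy vector. Suppose $\theta^\dagger=\phi\max_i\theta_c(M_i)$ lies in $(\underline\theta,\overline\theta)$. With probability tending to one as $T\to\infty$, the selected level satisfies $\hat\theta\ge\theta^\dagger$. For UCB it also satisfies $\hat\theta\le\theta^\dagger+h$.*

As in Guo et al., we now let $T\to\infty$ first and then $T_{\rm off}\to\infty$. The inner limit may be read as either a limsup or a liminf. A transition graph specifies the supports of the $P_e$.

**Theorem 4 (Law of simulator-based selection).** *Fix a transition graph in which some state has at least two actions. For Lebesgue-almost every $M^*$ with this graph and with $\underline\theta<\phi\,\theta_c(M^*)<\overline\theta$, there is $\omega>0$ such that, for UCB and every real $z$,*
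$$\mathbb P\Big(\sqrt{T_{\rm off}}\,\big(\hat\theta/\phi-\theta_c(M^*)\big)\le z\Big)\to\mathbb P(\omega Z\le z).\tag{4}$$
*Here $Z=Z_0$ for Plug-In and $Z=Z_0+\max_{1\le i\le m}Z_i$ for UA, with independent standard normal $Z_i$. Consequently:*

1. *If $b=\infty$, the selected candidate has polynomial expected regret in $M^*$ with limiting probability $1/2$ under Plug-In and $1/(m+1)$ under UA. With the complementary limiting probability its regret is logarithmic, with a leading constant within a factor $1+O_{\mathbb P}(T_{\rm off}^{-1/2})$ of the best candidate's.*
2. *If $b<\infty$, the regret exponent of the selected candidate tends in probability to $1/(b+1)$, under both rules and for every $m$.*
3. *For every $b$, deploying $\hat\theta/\phi$ gives the conclusions of part 1.*

*For TS, the limsup of the left side of (4) is at most the right side. Hence deploying $\hat\theta/\phi$ gives regret $O(\log T)$ with limiting probability at least $1/2$ under Plug-In and at least $m/(m+1)$ under UA.*

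If every policy visits every state, Proposition 2(3) extends this theorem to UCB with $\varepsilon=0$.

## 4 Discussion

Simulator-based tuning makes two distinct errors. Limited offline data perturb the critical level by order $T_{\rm off}^{-1/2}$, and an ensemble shifts this error toward the safe side. Limited simulation hides long traps and lowers the selected level by a constant factor. Additional offline data do not reduce this second error.

Three questions remain open here. We do not know whether (2) is exact for UCB with $\varepsilon=0$ on every graph. For TS, we have not shown that regret increases with $\theta$ above the threshold, which is why Theorem 4 is one-sided there. Finally, our statements are asymptotic, and we do not quantify the horizon at which they become accurate.

## A Theoretical analysis of the critical level

**Notation.** Let $\kappa$ be the infimum in (2). The outcomes of each pair are read from an i.i.d. sequence, and these sequences are independent across pairs. Constants $C$ may depend on any fixed quantity, but not on time.

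For a scale $\beta>0$, write $x_t=(N(t)/\beta,\hat r(t),\hat P(t))$, filling in the true values at untried pairs. This is a design whenever the history is complete. Put $L(t)=\sum_eN_e(t)\,\mathrm{kl}_e(x_t)$. A design is *finite* if all its counts are finite.

For a design $x$ of finite cost, let $\mathcal C=\{e:n_e=\infty\}$. Then $(q_e,Q_e)=(r_e,P_e)$ on $\mathcal C$. Call $\pi$ *inside* if $\operatorname{supp}\pi\subseteq\mathcal C$, in which case $I^\pi(x)=V^\pi$. Otherwise call it *leaving*. By considering the first layer in which its support leaves $\mathcal C$, we see that a leaving policy satisfies
$$d_x^\pi(e)\ge p_0\quad\text{for some }e\notin\mathcal C.\tag{5}$$
In a trap, every inside policy is suboptimal.

### A.1 Main results and proofs

**Proposition 5 (Upper bound).** *Let $0<a<\theta\kappa$, and allow $\varepsilon=0$. There are nonnegative random variables $\tau$ and $W_T$ such that, for $T\ge2$ and $t,y>0$,*
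$$R_T\le\Delta_{\max}(\tau\wedge T+W_T),\qquad\mathbb P(\tau\ge t)\le Ct^{-a},\qquad\mathbb P(W_T>C\log T+y)\le Ce^{-y/C}.$$

*Proof.* Let $A$ be a constant chosen below. Episode $u$ is *stuck* if it is not random, $\pi_u$ is suboptimal, and $N_e(u)\ge A\log u$ on $\operatorname{supp}\pi_u$. Let $\tau$ be the supremum of the stuck episodes, or zero if there are none. Let $W_T$ count the episodes $u\le T$ that are random or have $N_e(u)<A\log T$ for some $e\in\operatorname{supp}\pi_u$. The first inequality is immediate.

An episode of the latter kind visits a pair with count below $A\log T$ with conditional probability at least $p_0$. There are at most $|\mathcal E|(A\log T+1)$ such visits. The number of these episodes is therefore dominated by a sum of $O(\log T)$ independent geometric variables. The number of random episodes is a sum of independent Bernoulli variables with bounded mean. This proves the third inequality.

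For the second, summing over dyadic blocks reduces the task to showing that $[t,2t]$ contains a stuck episode with probability $O(t^{-a})$. Choose $\rho\in(0,1)$ and $c\in(0,\kappa)$ with $\rho\theta c>a$, and set $\beta=\rho\theta\log t$. By Lemma 7 and a Gaussian union bound, for a large constant $D$ the event
$$G=\big\{L(u)\le c\beta\text{ and }\|\xi_u\|_\infty\le D\sqrt{\log t}\text{ for all }u\le2t\big\}$$
fails with probability $O(t^{-a})$.

Take $K$ from Lemma 8 and put $\delta=\frac13\min(1/K,\Delta_{\min})$. Call $\pi$ *saturated* at $u$ if $N_e(u)\ge A\log t$ on its support. When the two inequalities in $G$ hold at $u$, each pair in that support has $\mathrm{kl}_e\le c\theta/A$ and perturbation at most $D\sqrt{\theta/A}$. By Pinsker's inequality, we can fix $A\ge K\theta$ so large that these inequalities imply
$$|U_u^\pi-V^\pi|\le\delta\quad\text{for every saturated }\pi.\tag{6}$$
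A stuck episode in $[t,2t]$ plays a saturated policy, so its history is complete. If $G$ holds and an optimal policy is saturated at $t$, then (6) excludes any such episode.

It remains to bound the probability that $G$ holds and no optimal policy is saturated at $t$. For $u\in[t/2,t)$, let $Y_u$ indicate that episode $u$ visits a pair with count below $A\log t$, or that $\|\xi_u\|_\infty>D\sqrt{\log t}$. Condition on a past in which $L(u)\le c\beta$ and no optimal policy is saturated.

If the history is incomplete or no policy is saturated, the planned policy is unsaturated. Otherwise let $\pi$ be the saturated policy of largest true value. Lemma 8 gives a policy $\pi'$ with $I^{\pi'}(x_u)\ge V^\pi+3\delta$. The inequality $U_u^{\pi'}\ge I^{\pi'}(x_u)$ holds surely for UCB when $t$ is large, since $\log u\ge\rho\log t$. For TS it holds with probability $\Phi(-\sqrt{2\rho\log t})=t^{-\rho+o(1)}$, where $\Phi$ is the normal distribution function. When it holds, (6) shows that either $\|\xi_u\|_\infty>D\sqrt{\log t}$ or the planned policy is unsaturated.

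An unsaturated planned policy is played, and visits a pair with count below $A\log t$, with probability at least $p_0/2$. Thus $Y_u=1$ with conditional probability at least $t^{-\rho'}$, for any fixed $\rho'\in(\rho,1)$ and large $t$. On $G$, however, $\sum_uY_u\le|\mathcal E|(A\log t+1)$. The remaining probability is therefore at most
$$\mathbb P\big(\mathrm{Binomial}(\lfloor t/2\rfloor,t^{-\rho'})\le C\log t\big),$$
which decays faster than any power of $t$. ∎

**Proposition 6 (Lower bound).** *If $a>\theta\kappa$, then $\mathbb P(R_T\ge\Delta_{\min}T/2)\ge T^{-a}$ for all large $T$.*

*Proof.* Choose a trap $x$, with maximizing inside policy $\pi$, and $\rho>1$ such that $\rho\theta\operatorname{cost}(x)<a$. Lower $q$ slightly outside $\mathcal C$, preserving this inequality. By (5), every leaving policy now has index strictly below $V^\pi$.

Let $\mathcal E'=\{e:n_e>0\}$. Call a design $x'$ *$\eta$-close* if its positive counts are exactly those in $\mathcal E'$ and, for each $e\in\mathcal E'$, we have $Q'_e\ll Q_e$ and $((n'_e)^{-1/2},q'_e,Q'_e)$ within $\eta$ of $(n_e^{-1/2},q_e,Q_e)$ in every coordinate. By continuity, there is $\eta\in(0,1)$ such that every $\eta$-close $x'$ satisfies
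$$I^{\pi'}(x')<\langle d_{x'}^\pi,q'\rangle-\sqrt2\,\big\|d_{x'}^\pi/\sqrt{n'}\big\|_p\quad\text{for all leaving }\pi'.\tag{7}$$

We next make the design finite. Give $s_1$ a large total flow and move forward through the layers. At each state of infinite flow, keep the finite counts and divide the remaining inflow equally among its actions in $\mathcal C$. States of finite flow receive nothing from $\mathcal C$, so their equations are unchanged. Every state of infinite flow other than $s_1$ has a predecessor in $\mathcal C$. Hence all the new counts tend to infinity with the initial flow. The cost is unchanged.

Finally, perturb $q$ so that distinct occupancy vectors have distinct values, which only requires avoiding finitely many hyperplanes. We obtain a finite $\eta/4$-close design $\bar x$ with $\rho\theta\operatorname{cost}(\bar x)<a$.

Set $\beta=\rho\theta\log T$. By Lemma 9, at a deterministic time $t_0\asymp\beta$ the data $x_{t_0}$ are $\eta/2$-close with probability at least $T^{-\rho\theta\operatorname{cost}(\bar x)-o(1)}$. Given any such history, the following hold with probability tending to one, uniformly in that history.

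- No later episode is random.
- For $e\in\mathcal C$, the centered sums $S_k$ of the next $k$ rewards and next-state indicators satisfy $\sup_k\|S_k\|_\infty/(\beta+k)\le\eta/2$. This follows from the strong law.
- At every $t\in[t_0,T]$ with complete history, the perturbation in each score (1) has absolute value at most $\sqrt{2\beta}\,\|\hat d_t/\sqrt{N(t)}\|_p$. This is certain for UCB. For TS it fails with probability $O(T^{-\rho})$ per episode.

On these events we use induction on $t$. While only inside policies are played, the data outside $\mathcal C$ are frozen and the history stays complete. Counts on $\mathcal C$ exceed $\beta$ and only grow, so the second event keeps $x_t$ $\eta$-close. The third event and (7) then force another inside policy. Therefore $R_T\ge\Delta_{\min}(T-t_0)$. ∎

*Proof of Theorem 1.* Proposition 2(1), proved independently below, gives $0<\kappa<\infty$. The upper bound in part 1 follows from Proposition 5. For the lower bound, apply Proposition 6 at horizon $\lceil2y/\Delta_{\min}\rceil\le T$. This is valid because the algorithms do not depend on the horizon and $R_T$ is nondecreasing.

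For part 2, use Proposition 6 and the bound $\mathbb E[\tau\wedge T]=O(T^{1-a})$ for $a<\theta\kappa\le1$. For part 3, take $1<a<\theta\kappa$, so that $\mathbb E\tau<\infty$. ∎

*Proof of Proposition 2.* **Part 1.** Take a suboptimal $\pi$ and set $Q=P$. Let $n$ be $\infty\cdot d^\pi$ plus the occupancy vector of uniformly random play. Set $q=r$ on $\operatorname{supp}\pi$ and make $q$ sufficiently negative elsewhere. By (5) this is a trap, so $\kappa<\infty$. Since $\|\cdot\|_2\le\|\cdot\|_1$, every UCB trap is a TS trap.

Let $v$ be the stated upper bound and let $x$ be a TS trap. Put $y_e=q_e-r_e+(Q_e-P_e)V^*$, which vanishes on $\mathcal C$. The Pinsker and Cauchy–Schwarz inequalities give $\mathrm{kl}_e\ge y_e^2/(2v)$ on $\operatorname{supp}\pi^*$. With $d=d_x^{\pi^*}$, telescoping gives $\langle d,q\rangle=V^*(s_1)+\langle d,y\rangle$. Since $I^{\pi^*}(x)<V^*(s_1)$,
$$\sqrt2\,\|d/\sqrt n\|_2<-\langle d,y\rangle\le\|d/\sqrt n\|_2\sqrt{2v\operatorname{cost}(x)}.$$
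Hence $\operatorname{cost}(x)>1/v$.

**Part 2.** Let $e$ be the optimal pair at $s$, and let $\Lambda_s^*$ be the Legendre transform of the log moment generating function of $X_s$. The least $\mathrm{kl}_e$ subject to $q_e+Q_eV^*=z$ is $\Lambda_s^*(z)$. It is attained by exponential tilting, which preserves the reward variance, the independence and the transition support. We claim that
$$\kappa=\min_s\inf_{z<u_s}\frac{2\Lambda_s^*(z)}{(u_s-z)^2}.\tag{8}$$
Given a trap with policy $\pi$, choose $s$ in the last layer where $\pi$ takes a suboptimal action, and switch that action to $e$. Because $\pi$ visits every state, all other pairs of the new policy lie in $\mathcal C$. Its index is at most $V^\pi$, so $q_e+Q_eV^*+\sqrt{2/n_e}\le u_s$. This forces $n_e<\infty$ and proves "$\ge$" in (8).

Conversely, tilt $e$ to mean $z<u_s$, set $n_e=2/(u_s-z)^2$, and give all other pairs their true laws and infinite counts. This is a design because every state is reachable without $e$. With its bonus, $e$ has action value $u_s$. Backward induction therefore gives a maximizing policy that avoids $e$, which proves (8).

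Finally, $(u_s-z)_+^2/(2\theta)=\sup_{\lambda\ge0}\{\lambda(u_s-z)-\theta\lambda^2/2\}$. By Legendre duality, $1/\theta\le\kappa$ holds exactly when $\log\mathbb Ee^{\lambda(u_s-X_s)}\le\theta\lambda^2/2$ for all $s$ and $\lambda>0$. This is (3).

**Part 3.** Only Proposition 6 needs a new proof. Let $M'$ be $M$ with $e$ tilted as above. It has a unique optimal policy, which avoids $e$. Its action gaps $g_f$ are positive off that policy, and $g_e=u_s-z$.

Apply Lemma 11 in $M'$. A mixture $d$ has gap $\sum_{f\in O}d(f)g_f$. Cauchy–Schwarz gives $\Gamma\le\sum_{f\in O}1/g_f$, and a mixture of single deviations attains equality. Thus, almost surely under $M'$,
$$\sum_{f\in O}g_f\Big(\sqrt{\bar N_f(T+1)}-w_T/g_f\Big)^2=R_T-2w_T\Psi_{T+1}+\Gamma w_T^2=o(\log T).$$
It follows that $N_e(T+1)\sim2\theta\log T/g_e^2$. By the strong law, the log likelihood ratio of $M'$ to $M$ is asymptotic to $2\theta\Lambda_s^*(z)\log T/g_e^2$. All but $O(\log T)$ of the policies played avoid $e$, and so are suboptimal in $M$. Changing measure and optimizing as in (8) completes the proof. ∎

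### A.2 Auxiliary lemmas

**Lemma 7 (Costly data are rare).** *For each $c>0$, $\mathbb P(\max_{u\le2t}L(u)>c\log t)\le t^{-c+o(1)}$.*

*Proof.* Let $D_k$ be the value of $\mathrm{kl}_e$ after $k$ outcomes of $e$. Agrawal (2020) proves that the empirical law $\hat P$ of $k$ draws from a law $P$ on $S$ points satisfies $\mathbb Ee^{\mu k\,\mathrm{KL}(\hat P\|P)}\le(1-\mu)^{-(S-1)}$ for $0\le\mu<1$. The reward part of $kD_k$ is independent of this and distributed as $\chi_1^2/2$. Hence $\sup_k\mathbb Ee^{\mu kD_k}<\infty$.

The variable $D_k$ is a convex function of a sample mean. Doob's $L^2$ inequality for reversed submartingales gives
$$\mathbb E\max_{j\le k\le j/\mu}e^{\mu^2kD_k}\le\mathbb E\sup_{k\ge j}e^{\mu jD_k}\le4\,\mathbb Ee^{\mu jD_j}\le C.$$
Cover $\{1,\dots,2t\}$ by $O(\log t)$ such blocks. Independence across pairs gives $\mathbb E\max_{u\le2t}e^{\mu^2L(u)}\le(C\log t)^{|\mathcal E|}$. Apply Markov's inequality and let $\mu\uparrow1$. ∎

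**Lemma 8 (Cheap data leave a way out).** *For $0<c<\kappa$ there is $K$ with the following property. If $x$ is a finite design of cost at most $c$, and $\pi$ is suboptimal with $n_e\ge K$ on $\operatorname{supp}\pi$, then $\max_{\pi'}I^{\pi'}(x)\ge V^\pi+1/K$.*

*Proof.* Suppose not. Then there are a suboptimal $\pi$ and finite designs $x^k$ of cost at most $c$, whose counts diverge on $\operatorname{supp}\pi$ and whose indices are all at most $V^\pi+o(1)$. Pass to a subsequence on which the counts diverge on a set $\mathcal C$ and are bounded by some $\bar n$ elsewhere. On $\mathcal C$, the cost bound forces $(q_e^k,Q_e^k)\to(r_e,P_e)$.

Fix $\eta\in(0,1)$. Form $y^k$ from $x^k$ by putting $(\infty,r_e,P_e)$ on $\mathcal C$, and subtracting $\eta/\sqrt{n_e^k}$ from $q_e^k$ at the other pairs of positive count. For large $k$ this is a design. Indeed, if $P_e(s)>0$ for some $e\in\mathcal C$, the flow through $s$ diverges and both sides of its equation become infinite. Otherwise the flow through $s\neq s_1$ is bounded and its equation is unchanged. Since
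$$\sqrt{n_e^k}\,|q_e^k-r_e|\le\sigma_e\sqrt{2c},\tag{9}$$
we have $\operatorname{cost}(y^k)\le c+C\eta$.

An inside policy $\pi'$ satisfies $I^{\pi'}(y^k)=V^{\pi'}=\lim_kI^{\pi'}(x^k)\le V^\pi$. For a leaving $\pi'$, (5) gives
$$w_k:=\big\|d_{y^k}^{\pi'}\mathbf 1_{\mathcal E\setminus\mathcal C}/\sqrt{n^k}\big\|_1\ge p_0/\sqrt{\bar n}.$$
Every path probability under $x^k$ is $1+o(1)$ times its probability under $y^k$. Together with (9), this yields
$$I^{\pi'}(y^k)\le I^{\pi'}(x^k)+o(1)(1+w_k)-\eta w_k<V^\pi$$
for large $k$. Thus $y^k$ is a trap. For small $\eta$ its cost is below $\kappa$, a contradiction. ∎

**Lemma 9 (Steering).** *Let $x$ be a finite design in which distinct vectors $d_x^\pi$ have distinct values $\langle d_x^\pi,q\rangle$. Let $\mathcal E'=\{e:n_e>0\}$. There are times $t_0\asymp\beta$ such that, for every $\eta>0$, the following event has probability at least $e^{-\beta\operatorname{cost}(x)-o(\beta)}$ as $\beta\to\infty$:*

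- *the transitions observed before $t_0$ are exactly $\{(e,s):e\in\mathcal E',\,Q_e(s)>0\}$, and*
- *$x_{t_0}$ is within $\eta$ of $x$ in every coordinate on $\mathcal E'$.*

*Proof.* The idea is to reveal the design from its worst policy to its best, so that the algorithm always prefers the policy we need it to play.

**Step 1: an ordered decomposition.** Start from the flow $f=n$. While $f\ne0$, flow conservation ensures that some $d_x^\pi$ is supported in $\{f>0\}$. Take the one of largest value and subtract the largest multiple of it that keeps $f\ge0$. The remainder is a flow with strictly smaller support. Reversing the order of the subtractions gives
$$n=\sum_{i=1}^k\lambda_id_i,\qquad\lambda_i>0,$$
where $d_i$ is the unique best occupancy vector supported in $E_i=\bigcup_{j\le i}\operatorname{supp}d_j$. Here $E_k=\mathcal E'$, and we set $E_0=\emptyset$. For a large constant $D$, each $d_i$ is the unique best among *all* the vectors $d_x^\pi$ for the rewards
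$$q^{(i)}=q-D\,\mathbf 1_{\mathcal E\setminus E_i}.$$

**Step 2: initialization.** Suppose the observed transitions form a proper subset of the required set. The next episode has positive probability of adding one while staying within the set. If the history is incomplete, this follows from the algorithm's rule and the completeness of $x$. Otherwise, take a missing transition $(e,s)$ in the earliest layer. The state of $e$ has been visited, and a random episode (UCB) or a large $\xi_{t,e}$ (TS) produces a policy that reaches $e$.

So with positive probability, exactly the required transitions are seen after some fixed number of episodes, with rewards bounded by a constant. We condition on such a history. This costs a factor independent of $\beta$.

**Step 3: a change of measure.** Put $\zeta=1/(8H+8k)$ and $\ell_i=\lceil\beta^{i\zeta}\rceil$. Define a law $\widetilde{\mathbb P}$ with $k$ stages, and let $t_0$ be the episode after the last stage. Stage $i$ has $\ell_i$ *forced* episodes followed by $\lceil\lambda_i\beta\rceil$ *ordinary* ones. Throughout the stage, transitions follow $Q$ and rewards follow $\mathcal N(q_e^{(i)},\sigma_e^2)$.

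For UCB, a forced episode is random. For TS, forced episodes target the pairs $e\in\mathcal E'\setminus E_{i-1}$ in rotation, by shifting the mean of $\xi_{t,e}$ to $\beta^{1/4}$. The algorithm's other randomness is unchanged. The history stays complete under $\widetilde{\mathbb P}$.

We claim that, for some $c>0$ and with $\widetilde{\mathbb P}$-probability tending to one, every stage satisfies:

- (a) its forced episodes visit each $e\in\mathcal E'\setminus E_{i-1}$ at least $c\ell_i$ times;
- (b) each of its ordinary episodes has occupancy vector $d_i$ under $Q$.

With probability tending to one, no ordinary episode is random, and all rewards and unshifted $\xi_{t,e}$ are $O(\sqrt{\log\beta})$. Also, by the strong law, averages of reward noise and errors of transition frequencies are $o(1)$, uniformly over counts at least $c\ell_1$. Assume (a) and (b) for the earlier stages.

For (a), a forced UCB episode visits each pair of $\mathcal E'$ with probability bounded below. For TS, the target $e\notin E_{i-1}$ has not been visited in any ordinary episode, so $N_e\le2\ell_i$. Each positive $\hat d_t^{\,\pi}(e)$ is at least $(2\ell_1)^{-H}$ in stage 1, and is bounded below by a constant in later stages. The shift therefore adds at least a constant times
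$$\beta^{1/4}\ell_1^{-H}\ell_k^{-1/2}\gtrsim\beta^{1/8}$$
to the score of every policy that reaches $e$. It adds nothing to the other scores, which are $O(\sqrt{\log\beta})$. The chosen policy thus visits $e$ with probability bounded below. In both cases a binomial comparison gives (a).

For (b), every pair of $\mathcal E'$ now has count at least $c\ell_i$, since pairs of $E_{i-1}$ were visited order $\beta$ times in earlier stages. All but $O(\ell_{i-1})=o(\ell_i)$ of the rewards of $e$ were drawn with mean $q_e^{(i)}$. The exceptions come only from initialization and earlier forced episodes. Hence $\hat r=q^{(i)}+o(1)$ and $\hat P=Q+o(1)$ on $\mathcal E'$ throughout the ordinary episodes. The perturbations in (1) are $O(\sqrt{\log\beta/\ell_1})=o(1)$. Step 1 now gives (b).

It follows that $x_{t_0}\to x$ on $\mathcal E'$ in $\widetilde{\mathbb P}$-probability. The event $F$ in the statement therefore has $\widetilde{\mathbb P}(F)\to1$.

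**Step 4: the cost.** Apply the chain rule for relative entropy. A visit to $e\in E_i$ in stage $i$ contributes $\mathrm{kl}_e(x)$. Any other visit contributes $O(1)$, and by (b) the expected number of those is $o(\beta)$. Forcing an episode contributes $\log(t^2/\varepsilon)$ for UCB and $\beta^{1/2}/2$ for TS. Only $O(\beta^{1/8})$ episodes are forced. Since $N(t_0)/\beta$ is bounded and tends to $n$,
$$\mathrm{KL}(\widetilde{\mathbb P}\|\mathbb P)\le\beta\operatorname{cost}(x)+o(\beta).$$
Data processing gives $\log\mathbb P(F)\ge-(\mathrm{KL}(\widetilde{\mathbb P}\|\mathbb P)+\log2)/\widetilde{\mathbb P}(F)$, which proves the lemma. ∎

## B Theoretical analysis of selection

### B.1 Main results and proofs

*Proof of Proposition 3.* Apply Lemma 10 to each of the finitely many candidates and simulators, and divide all average regrets by $\log T$. For $\theta<\theta^\dagger$, the normalized average diverges in some simulator. For $\theta>\theta^\dagger$, it is bounded in probability in every simulator. For UCB the ensemble average then converges to $2\theta m^{-1}\sum_i\Gamma(M_i)$, which is strictly increasing in $\theta$. The grid contains a point of $(\theta^\dagger,\theta^\dagger+h]$, and both claims follow. ∎

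*Proof of Theorem 4.* Parametrize the MDPs on the graph by their reward means, variances and free transition probabilities. We first show that $\theta_c$ is smooth at almost every point.

Split (2) into the finitely many cases specifying which counts are zero or infinite. In each case, the trap conditions and the cost are expressed by arithmetic operations, square roots and logarithms. Thus $\theta_c$ is first-order definable in the real exponential field. That structure is o-minimal (Wilkie, 1996). A definable function on an open set in an o-minimal structure is $C^1$ outside a relatively closed set of lower dimension (van den Dries, 1998, Chapter 7). Hence $\theta_c$ is $C^1$ near almost every $M^*$.

Its gradient there is nonzero. Indeed, multiply all $r_e$ and $\sigma_e$ by $\lambda>0$. The map $(n,q,Q)\mapsto(n/\lambda^2,\lambda q,Q)$ is a bijection between traps that divides cost by $\lambda^2$. So $\theta_c$ is multiplied by $\lambda^2$. Uniqueness of the optimal occupancy vector also holds on an open set of full measure.

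Fix $M^*$ with these properties. The fitted parameters are smooth functions of averages over i.i.d. episodes with finite second moments. Their asymptotic covariance is the inverse Fisher information, which is positive definite because the behavior policy visits every pair. By the bootstrap central limit theorem and delta method (van der Vaart, 1998, Theorems 23.4 and 23.5), the vectors
$$\sqrt{T_{\rm off}}\,(\widehat M-M^*),\qquad\sqrt{T_{\rm off}}\,(\widehat M^{(i)}-\widehat M),\quad i\le m,$$
converge jointly to independent copies of one nondegenerate centered Gaussian. Therefore, for some $\omega>0$ and jointly in $i$,
$$\sqrt{T_{\rm off}}\big(\theta_c(\widehat M)-\theta_c(M^*)\big)\Rightarrow\omega Z_0,\qquad\sqrt{T_{\rm off}}\big(\theta_c(\widehat M^{(i)})-\theta_c(M^*)\big)\Rightarrow\omega(Z_0+Z_i).$$
With probability tending to one, all simulators have the correct graph and positive variances, and satisfy the hypotheses of Proposition 3. The rules may be defined arbitrarily otherwise. Apply that proposition conditionally on the simulators. Since $h=o(T_{\rm off}^{-1/2})$, we obtain (4) and its one-sided version for TS.

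We have $\mathbb P(Z_0<0)=1/2$. Also $Z_0+\max_iZ_i<0$ exactly when $-Z_0$ is the largest of $m+1$ i.i.d. variables, which has probability $1/(m+1)$. Theorem 1 converts these into the stated regret regimes.

Above $\theta_c$ the leading constant of UCB is $2\theta\Gamma(M^*)$, by Lemma 10. No candidate has a constant below $2\theta_c\Gamma(M^*)$. This follows from Theorem 1 when $\theta<\theta_c$, and from Lemma 11 and Fatou's lemma when $\theta\ge\theta_c$. Parts 1 and 3 now follow from (4). For part 2, the exponent $1-\hat\theta/\theta_c$ tends to $1-\phi=1/(b+1)$. ∎

### B.2 Auxiliary lemmas

**Lemma 10 (What a finite simulation sees).** *Let $\bar R_T$ be the average of $B_T$ independent copies of $R_T$, or its expectation if $b=\infty$. If $\theta<\phi\theta_c$, then $\bar R_T/\log T\to\infty$ in probability. If $\theta>\phi\theta_c$, then $\bar R_T/\log T$ is bounded in probability. In the latter case, for UCB with a unique optimal occupancy vector, it converges in probability to $2\theta\Gamma(M)$, with $\Gamma$ as in Lemma 11.*

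*Proof.* Put $\alpha=\theta/\theta_c$. If $\alpha<\phi$, choose $a\in(\alpha,\phi)$ and then $s$ with $1/(1-a)<s<b/a$. For $y=(\log T)^s$, Theorem 1 gives $\mathbb P(R_T\ge y)\ge y^{-a}$ for large $T$. Also $B_Ty^{-a}\to\infty$. With probability tending to one, at least $B_Ty^{-a}/2$ runs reach $y$. Then $\bar R_T\ge y^{1-a}/2\gg\log T$. The expectation obeys the same bound.

If $\alpha>\phi$, use Proposition 5 with an exponent sufficiently close to $\alpha$. We claim that the average of $B_T$ copies of $\tau$ is $o_{\mathbb P}(\log T)$. When $\alpha>1$, this holds because $\mathbb E\tau<\infty$. Otherwise $b<\infty$, and $\mathbb E\tau^a<\infty$ for some $a\in(\phi,\alpha)$. Subadditivity gives $\mathbb E(\sum_j\tau_j)^a\le CB_T$. The average is thus $O_{\mathbb P}(B_T^{1/a-1})$, and $b(1/a-1)<1$ proves the claim.

Set $R'_T=\min(R_T,\Delta_{\max}W_T)$. Then $0\le R_T-R'_T\le\Delta_{\max}\tau$, and $R'_T/\log T$ is bounded in $L^2$. This proves boundedness. For UCB, Lemma 11 shows that $R'_T/\log T\to2\theta\Gamma$ almost surely, and hence in $L^1$. Its sample average and its expectation have the same limit. ∎

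For the last lemma, suppose the optimal occupancy vector $d^*$ is unique, and let $O=\{e:d^*(e)=0\}$. Define
$$\Gamma(M)=\max_d\frac{\big(\sum_{e\in O}\sqrt{d(e)}\big)^2}{V^*(s_1)-\langle d,r\rangle},$$
where $d$ ranges over convex combinations of occupancy vectors of suboptimal policies. Each such policy visits $O$, so $0<\Gamma<\infty$. Write
$$w_t=\sqrt{2\theta\log t},\qquad\bar N_e(t)=\sum_{u<t}d^{\pi_u}(e),\qquad\Psi_t=\sum_{e\in O}\sqrt{\bar N_e(t)}.$$

**Lemma 11 (Typical regret of UCB).** *For every $\theta>0$ and $\varepsilon\in[0,1)$, almost surely $N_e(T)\sim\bar N_e(T)$ for all $e$, $\Psi_T\sim\Gamma w_T$, and $R_T\sim2\theta\Gamma\log T$.*

*Proof.* All statements below hold almost surely. Only finitely many episodes are random. Only finitely many have incomplete history, since each nonrandom one tries a new pair with probability at least $p_0$. By Proposition 5 and the Borel–Cantelli lemma, all but $O(\log t)$ of the first $t$ episodes are optimal.

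Lévy's conditional Borel–Cantelli lemma gives $N_e\sim\bar N_e$ whenever either diverges. Thus counts outside $O$ grow linearly, and the score of the optimal policy tends to $V^*(s_1)$.

Every pair is visited infinitely often. Otherwise, take a finitely visited pair in the earliest possible layer. Transition estimates in earlier layers converge and all reward estimates are bounded. The score of a policy reaching this pair then diverges, contradicting optimal play at arbitrarily late times.

All estimates therefore converge. With $F_t(d)=\sum_{e\in O}d(e)/\sqrt{\bar N_e(t)}$,
$$U_t^\pi-V^*(s_1)=-\Delta^\pi+(1+o(1))\,w_tF_t(d^\pi)+o(1).\tag{10}$$
When an optimal policy is played, (10) gives $w_tF_t(d^\pi)\le(1+o(1))\Delta^\pi$ for each suboptimal $\pi$. By linearity, the same holds for the mixture $d$ attaining $\Gamma$. Cauchy–Schwarz gives $(\sum_O\sqrt{d(e)})^2\le F_t(d)\Psi_t$, so
$$\Psi_t\ge(1-o(1))\,\Gamma w_t.\tag{11}$$
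This extends to all large $t$, because $\Psi$ is nondecreasing and $[t/2,t]$ contains an optimal episode.

When a suboptimal policy is played, (10) gives
$$\Delta^{\pi_t}\le(1+o(1))\,w_tF_t(d^{\pi_t})=(2+o(1))\,w_t(\Psi_{t+1}-\Psi_t).$$
Summing by parts and using (11),
$$R_T\le(2+o(1))\,w_T\Psi_{T+1}-(1-o(1))\,\Gamma w_T^2.$$
The definition of $\Gamma$ also gives $\Psi_{T+1}^2\le\Gamma R_T$. With $z_T=\Psi_{T+1}/(\Gamma w_T)$, these two bounds read
$$z_T^2\le\frac{R_T}{\Gamma w_T^2}\le(2+o(1))z_T-1+o(1).$$
Hence $z_T\to1$ and $R_T\sim\Gamma w_T^2=2\theta\Gamma\log T$. ∎
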